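# Corank of the Weight, Error Bounds, and Quadratic Convergence for Monotone Linear Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable monotone linear weighted complementarity problems. On a product of second-order cones, suppose that the weight is nonzero on each cone of dimension at least three; it may lie on the boundary. We prove that the solution set is then a polyhedron, that a Lipschitzian error bound holds on bounded sets, and that a safeguarded smoothing method converges globally and Q-quadratically. Strict feasibility, strict complementarity, nonsingularity, and uniqueness are not assumed. The same results hold on any symmetric cone if the weight has corank at most one in every simple block. No other weight gives a Lipschitzian bound for all such problems: for coranks $k_i$, the worst-case error bound exponent is exactly $1/(2^{p+1}-1)$, where $p=\sum_i\max\{k_i-1,0\}$.

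## 1. Introduction

Let $V=V^1\oplus\cdots\oplus V^r$ be a Euclidean Jordan algebra of dimension $n$, with simple ideals $V^i$ (the *blocks*), unit $e$, and cone of squares $\mathcal K$. Given $w\in\mathcal K$, the linear weighted complementarity problem asks for $(x,s,y)\in V\times V\times\mathbb R^m$ with

$$
x\circ s=w,\qquad F(x,s,y):=Ax+Bs+Cy-q=0,\qquad x,s\in\mathcal K. \tag{1}
$$

Here $A,B,C$ are linear maps into $\mathbb R^{n+m}$, and $C$ is injective. The problem is *monotone* if $Aa+Bb+Cu=0$ implies $\langle a,b\rangle\ge0$. When $\mathcal K$ is a product of second-order cones (SOCs), (1) is the linear weighted second-order cone complementarity problem (WSOCCP).

Potra [1] introduced weighted problems to model market equilibria. Chi, Gowda, and Tao [2] proved existence theorems on Jordan algebras. Interior weights had appeared earlier in the work of Monteiro and Pang [3] and Yoshise [4].

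Smoothing methods for (1) use functions such as

$$
\varphi_\mu(x,s):=x+s-\omega_\mu(x,s),\qquad
\omega_\mu(x,s):=\sqrt{(x-s)^2+\tau\,x\circ s+(4-\tau)w+\mu^2e}, \tag{2}
$$

where $\tau\in[0,4)$ is fixed and $\mu\ge 0$; see [5]. We write $\varphi=\varphi_0$, $\Phi_\mu=(F,\varphi_\mu)$, and $\Phi=\Phi_0$. For the WSOCCP and $\tau=3$, Liu, Chi, Yang, and Cui [6] proved that $\Phi_\mu$ is Jacobian consistent. Their aim was the rapid convergence of smoothing methods.

Jacobian consistency alone does not give a rate. The usual rate theorems for such methods add nonsingularity, a substitute for it [5], or a local error bound [7, 8]. On the orthant, the unweighted linear problem always has a Lipschitzian local error bound [9, 10]. On curved cones, such bounds are known under extra conditions [11, 12], and in general only Hölder bounds can be expected, as in the feasibility theory of Sturm [13] and Lourenço [14]. Two recent results also need regularity. Dai et al. [15] obtain polynomial complexity for a smoothing method under Slater's condition. Mohammad-Nezhad et al. [16] obtain superlinear convergence of an interior-point method without strict complementarity, under a regularity condition on the predictor. Both concern $w=0$.

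This paper shows that the weight itself can supply the missing regularity. Let $k_i$ be the number of zero eigenvalues of the block $w^i$, and put

$$
p(w):=\sum_{i=1}^r\max\{k_i-1,0\}. \tag{3}
$$

For the WSOCCP, $p(w)$ is the number of cones of dimension at least three on which $w$ vanishes. For a solvable monotone problem (1), we prove the following.

1. All solutions share the part that carries the weight. If $p(w)=0$, the solution set is a polyhedron (Theorem 1).
2. On bounded sets, the distance to the solution set is $O(\|\Phi\|^{1/N})$, where $N=2^{p(w)+1}-1$. For every $V$ and $w$, some problem admits no larger exponent. Thus all solvable monotone problems with weight $w$ have a Lipschitzian bound if and only if $p(w)=0$ (Theorem 2).
3. A safeguarded smoothing method based on (2) converges to a solution for every weight. If $p(w)=0$, it terminates or converges Q-quadratically (Theorem 3).

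The condition $p(w)=0$ does not make the problem smooth or nonsingular. For example, take one SOC, a nonzero boundary weight $w$, and $F=s-\sqrt w$. The solutions form a ray, and $\varphi$ is not differentiable at its endpoint.

The main obstacle is that $x$, $s$, and $w$ need not have a common Jordan frame. We overcome it with an inequality between any two solutions of $x\circ s=w$ in $\mathcal K\times\mathcal K$ (Lemma 3). It reduces (1), quantitatively, to an unweighted problem inside the kernel of the weight.

Section 2 collects known facts. Section 3 studies (2) and the equation $x\circ s=w$. Section 4 proves the error bound, Section 5 analyzes the method, and Section 6 concludes.

We write $z=(x,s)$, and $a\preceq b$ means $b-a\in\mathcal K$. The inner product is any associative one; for SOCs it may be the usual Euclidean product. The letters $\kappa,\lambda$ denote positive constants that may change from line to line, and $\alpha\asymp\beta$ means that $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

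## 2. Preliminaries

We take the following facts from [17]. Put $L(a)b=a\circ b$,

$$
P(a,b)=L(a)L(b)+L(b)L(a)-L(a\circ b),
$$

and $P(a)=P(a,a)$. These operators are self-adjoint. The operator $L(a)$ is positive semidefinite for $a\in\mathcal K$ and positive definite for $a\in\operatorname{int}\mathcal K$. For every $a$, we have $P(a)\mathcal K\subset\mathcal K$ and $P(\exp a)=\exp(2L(a))$, and $L(a)$ commutes with $L(\exp a)$. For $a,b\in\mathcal K$, the equations $\langle a,b\rangle=0$ and $a\circ b=0$ are equivalent. The ordered eigenvalues are Lipschitz functions, and the square root preserves $\preceq$ on $\mathcal K$ [18, Proposition 8].

If $a=x\circ u$ and $s\circ a+x\circ b=0$, then $-\langle a,b\rangle=\langle L(u)^2x,s\rangle$. Hence

$$
-2\langle a,b\rangle=\langle P(u)x,s\rangle+\langle u^2,x\circ s\rangle. \tag{4}
$$

An idempotent $c$ gives the Peirce decomposition $V=V_1\oplus V_{1/2}\oplus V_0$ into eigenspaces of $L(c)$. We write $x=x_1+x_{1/2}+x_0$. The spaces $V_1$ and $V_0$ are subalgebras, and

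$$
V_1\circ V_0=\{0\},\qquad (V_1+V_0)\circ V_{1/2}\subset V_{1/2},\qquad V_{1/2}\circ V_{1/2}\subset V_1+V_0 .
$$

The face $\mathcal K(c):=\mathcal K\cap V_1$ is a symmetric cone of rank $\operatorname{rk}c$. If $x\in\mathcal K$, then $x_1,x_0\in\mathcal K$, and the Peirce components of $x$ in any Jordan frame $(e_i)$ satisfy

$$
\|x_{ij}\|^2\le\kappa\langle x,e_i\rangle\langle x,e_j\rangle. \tag{5}
$$

In particular, $x\in\mathcal K$ and $\langle x,e-c\rangle=0$ imply $x\in\mathcal K(c)$. The *support* of $x\in\mathcal K$ is the sum $f$ of the spectral idempotents of its nonzero eigenvalues. It satisfies $\lambda f\preceq x\preceq\kappa f$.

**Lemma 1** (see [14, Theorem 37 and Proposition 38]). *Let $\mathcal F$ be a product of symmetric cones of ranks $\rho_j\ge1$, and let $\mathcal M$ be an affine set that meets $\mathcal F$. If $\sum_j(\rho_j-1)\le k$, then on bounded sets*

$$
\operatorname{dist}(z,\mathcal F\cap\mathcal M)=O\big((\operatorname{dist}(z,\mathcal F)+\operatorname{dist}(z,\mathcal M))^{2^{-k}}\big).
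$$

The cone $\mathcal F$ need not span the ambient space, since $\mathcal M$ can be replaced by $\mathcal M\cap\operatorname{span}\mathcal F$. The case $k=0$ is Hoffman's bound.

We use two facts about semialgebraic sets [19]. Every point in the closure of such a set is the limit, as $t\downarrow0$, of a semialgebraic curve in the set. Every bounded semialgebraic curve is, for small $t>0$, a convergent power series in $t^{1/\nu}$ for some positive integer $\nu$.

From now on, (1) is monotone and solvable. Define

$$
\Gamma=\{z\in\mathcal K\times\mathcal K:x\circ s=w\},\qquad
\mathcal A=\{z:F(z,y)=0\text{ for some }y\},\qquad \mathcal S=\Gamma\cap\mathcal A .
$$

Since $C$ is injective, $y$ is an affine function of $z$ on $\mathcal A$, and the direction space $\mathcal L$ of $\mathcal A$ has dimension at least $n$. Monotonicity gives

$$
\|a-b\|\le\|a+b\|\qquad\text{for }(a,b)\in\mathcal L. \tag{6}
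$$

Therefore $(x,s)\mapsto x+s$ is a bijection from $\mathcal A$ onto $V$.

## 3. Smoothing Function and Weighted Complementarity Set

Put $\theta=4-\tau$ and

$$
v(z):=(x-s)^2+\tau\,x\circ s=\tfrac\tau4(x+s)^2+\tfrac\theta4(x-s)^2,
$$

so that $\omega_\mu^2=v+\theta w+\mu^2e$. Define also

$$
\psi(z)=x+s-\sqrt{(x-s)^2+4w},\qquad
\pi(u)=\tfrac12\big(\sqrt{u^2+4w}+u,\ \sqrt{u^2+4w}-u\big).
$$

Since $\sqrt{u^2+4w}\succeq|u|$, we have $\pi(u)\in\Gamma$. Moreover, $z-\pi(x-s)=\frac12(\psi(z),\psi(z))$, and $\Gamma$ is the zero set of $\psi$.

For $w=0$, comparisons like the one in part (ii) below are known [20].

**Lemma 2.** *Let $\zeta=2\varphi_\mu(z)/\theta$, $\hat x=x-\zeta$, and $\hat s=s-\zeta$.*

*(i) We have*

$$
\hat x\circ\hat s=w+\frac{\mu^2}{\theta}e+\frac\tau4\zeta^2, \tag{7}
$$

*and, for $\mu>0$,*

$$
\omega_\mu(z)\circ\big(\varphi_\mu'(z)(a,b)\big)=\frac\theta2(\hat s\circ a+\hat x\circ b). \tag{8}
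$$

*(ii) On $V\times V$, we have $\|\varphi\|\asymp\|\psi\|$ and $\|\varphi_\mu-\varphi\|\le\mu\|e\|$.*

*Proof.* (i) We have $\omega_\mu^2=(x+s)^2-\theta(x\circ s-w)+\mu^2e$. Substituting $\omega_\mu=x+s-\theta\zeta/2$ gives (7), and differentiating gives (8).

(ii) If $a\succeq b\succeq0$, then

$$
\|a-b\|^2\le\langle a-b,a+b\rangle=\langle a^2-b^2,e\rangle. \tag{9}
$$

This proves the second claim. Now let $\mu=0$. From $\omega_0^2\succeq\frac{\tau^2}{16}(x+s)^2$ we get

$$
\hat x+\hat s=\big(4\omega_0-\tau(x+s)\big)/\theta\in\mathcal K .
$$

With $g=(x-s)^2+4w$, (7) then gives $\hat x+\hat s=\sqrt{g+\tau\zeta^2}$. Thus $\psi-2\zeta=\sqrt{g+\tau\zeta^2}-\sqrt g$, and (9) yields $\|\psi-2\zeta\|\le\sqrt\tau\,\|\zeta\|$. Since $\sqrt\tau<2$, the first claim follows. □

For $z,z'\in\Gamma$, define

$$
D(z,z'):=-\langle x-x',s-s'\rangle=\langle x,s'\rangle+\langle x',s\rangle-2\langle w,e\rangle. \tag{10}
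$$

The next inequality is our main tool. Its proof starts from the classical integral formula for the solution of a Lyapunov equation. For interior weights, an infinitesimal form of the consequence $D\ge0$ underlies [3, 4].

**Lemma 3.** *If $z,z'\in\Gamma$ and $0\preceq g\preceq x+x'$, then*

$$
\Big(\sqrt{\langle g,s\rangle}-\sqrt{\langle g,s'\rangle}\Big)^2\le D(z,z'). \tag{11}
$$

*Proof.* Suppose first that $x,x'\in\operatorname{int}\mathcal K$. Let $\alpha(t)=\exp(-tx)$ and $\beta(t)=\exp(-tx')$. Then

$$
s=L(x)^{-1}w=2\int_0^\infty P(\alpha)w\,dt,\qquad s'=2\int_0^\infty P(\beta)w\,dt .
$$

On the span of the functions $\alpha$ and $\beta$, consider the symmetric bilinear form

$$
[f_1,f_2]_g=2\int_0^\infty\langle g,P(f_1,f_2)w\rangle\,dt .
$$

It is linear in $g$ and positive semidefinite for $g\in\mathcal K$. By the triangle inequality, the left side of (11) is at most

$$
[\alpha-\beta,\alpha-\beta]_g\le[\alpha-\beta,\alpha-\beta]_{x+x'} .
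$$

Since $L(\alpha)$ commutes with $L(x)$, we have $P(\alpha,\beta)x=\beta\circ(\alpha\circ x)$. Similarly, $P(\alpha,\beta)x'=\alpha\circ(\beta\circ x')$. Hence

$$
P(\alpha,\beta)(x+x')=-\frac{d}{dt}(\alpha\circ\beta),\qquad [\alpha,\beta]_{x+x'}=2\langle w,e\rangle .
$$

It follows that

$$
[\alpha-\beta,\alpha-\beta]_{x+x'}=\langle x+x',s+s'\rangle-4\langle w,e\rangle=D(z,z').
$$

In general, replace $w$ by $w+\varepsilon e$ in $\pi(x-s)$ and $\pi(x'-s')$. The first components of the new pairs are interior and dominate $x$ and $x'$. Thus (11) holds for these pairs with the same $g$. Let $\varepsilon\downarrow0$. □

In particular, $D\ge0$, and this holds in each block separately. Equivalently, $u\mapsto\sqrt{u^2+4w}$ is nonexpansive. So $\psi$ is Lipschitz, and Lemma 2 gives, uniformly in $z$, $\mu$, and $\bar z\in\Gamma$,

$$
\|\varphi_\mu(z)\|+\|\omega_\mu(z)-(\bar x+\bar s)\|=O(\|z-\bar z\|+\mu). \tag{12}
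$$

**Lemma 4.** *For every $z^*\in\Gamma$, there is an idempotent $c$ in whose Peirce decomposition*

$$
x^*=\xi+x_0^*,\qquad s^*=\eta+s_0^*,\qquad \xi\circ\eta=w,\qquad x_0^*\circ s_0^*=0,
$$

*where $\xi,\eta\in\mathcal K$ both have support $c$.*

*Proof.* Let $f$ be the support of $x^*$. Then $\langle w,e-f\rangle=\langle s^*,x^*\circ(e-f)\rangle=0$, so $w\in\mathcal K(f)$. In the Peirce decomposition for $f$, the middle component of $x^*\circ s^*=w$ reads $x^*\circ s^*_{1/2}=0$. Since $x^*\succeq\lambda f$, this forces $s^*_{1/2}=0$. Thus $s^*=\eta+s_0^*$, where $\eta\in\mathcal K(f)$, $s_0^*\in\mathcal K(e-f)$, and $x^*\circ\eta=w$.

Let $c$ be the support of $\eta$. Apply the same argument to the pair $(\eta,x^*)$ in the subalgebra with unit $f$. It gives $x^*=\xi+x_0^*$, where $\xi\in\mathcal K(c)$, $x_0^*\in\mathcal K(f-c)$, and $\xi\circ\eta=w$. Finally, $x^*\succeq\lambda f$ implies $\xi\succeq\lambda c$. □

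The idempotent $c$ dominates the support of $w$ and can be strictly larger. We put $z^\circ=(\xi,\eta)\in\Gamma$ and $D_\circ(z)=D(z,z^\circ)$. Peirce components now refer to $c$.

**Lemma 5.** *For $z$ in a bounded subset of $\Gamma$, the following estimates hold.*

*(i) $\|x_1-\xi\|+\|s_1-\eta\|=O(D_\circ^{1/2})$.*

*(ii) $\|x_{1/2}\|+\|s_{1/2}\|=O(D_\circ^{1/4})$.*

*(iii) If $c$ is the support of $w$, then $\|x_{1/2}\|+\|s_{1/2}\|=O(D_\circ^{1/2})$.*

*Proof.* By (11) and boundedness,

$$
\langle g,s-\eta\rangle=O(D_\circ^{1/2})\qquad\text{whenever }0\preceq g\preceq\kappa(x+\xi). \tag{13}
$$

The same statement holds with the two variables interchanged.

(i) Apply (13) and its counterpart to a basis of $V_1$ contained in $\mathcal K(c)$.

(ii) Using $\xi\circ\eta=x\circ s=w\in V_1$, we find

$$
\langle(x-\xi)^2,\eta\rangle=\langle x^2,\eta-s\rangle-\langle x_1-\xi,w\rangle .
$$

Since $x^2\preceq\kappa x$, the right side is $O(D_\circ^{1/2})$. The left side is at least $\lambda\langle(x-\xi)^2,c\rangle\ge\frac\lambda2\|x_{1/2}\|^2$. The estimate for $s_{1/2}$ is symmetric.

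(iii) We may assume that $D_\circ$ is small. Put $\tilde x=x_1+x_0$ and $\tilde s=s_1+s_0$, which lie in $\mathcal K$. The equation $x\circ s=w$ splits into

$$
\tilde s\circ x_{1/2}+\tilde x\circ s_{1/2}=0,\qquad \tilde x\circ\tilde s=w-x_{1/2}\circ s_{1/2}.
$$

By (i), $\tilde x\succeq\lambda c$, so $L(\tilde x)$ has a uniformly bounded inverse on $V_{1/2}$. Write $x_{1/2}=\tilde x\circ u$ with $u\in V_{1/2}$. Then $x_{1/2}$ and $s_{1/2}$ are $O(\|u\|)$, and $u$ is small by (ii). As $w$ dominates a positive multiple of $c$, (4) gives

$$
-2\langle x_{1/2},s_{1/2}\rangle\ge\langle u^2,w\rangle-O(\|u\|^4)\ge\lambda\|u\|^2 .
$$

On the other hand, $\langle w,e\rangle=\langle x\circ s,c\rangle=\langle x_1,s_1\rangle+\frac12\langle x_{1/2},s_{1/2}\rangle$. Together with (10) and (i), this yields

$$
-\tfrac12\langle x_{1/2},s_{1/2}\rangle=D_\circ+\langle x_1-\xi,s_1-\eta\rangle=O(D_\circ).
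$$

Hence $\|u\|^2=O(D_\circ)$. □

## 4. Error Bound

Fix $z^*\in\mathcal S$, and take $c$ and $z^\circ$ from Lemma 4. Let $\mathcal K_0=\mathcal K(e-c)$, and let $l_i$ be the rank of $e^i-c^i$. Then $l_i\le k_i$.

The quadratic form $\langle a,b\rangle$ is positive semidefinite on $\mathcal L$. Its zero set $\mathcal N\subset\mathcal L$ is therefore a subspace, and

$$
\operatorname{dist}((a,b),\mathcal N)^2\le\kappa\langle a,b\rangle\qquad\text{on }\mathcal L. \tag{14}
$$

Define the affine set

$$
\mathcal M=\{z\in z^*+\mathcal N:\ \langle x,s^*\rangle+\langle x^*,s\rangle=2\langle w,e\rangle\}.
$$

The following result extends the classical description of the solutions of a monotone linear complementarity problem; see [10].

**Theorem 1.** *If (1) is monotone and solvable, then*

$$
\mathcal S=\mathcal M\cap(z^\circ+\mathcal K_0\times\mathcal K_0).
$$

*In particular, $\mathcal S$ is convex, and it is a polyhedron when $p(w)=0$.*

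*Proof.* By (10), any $z,\bar z\in\Gamma$ with $\bar z\in z^\circ+\mathcal K_0\times\mathcal K_0$ satisfy

$$
0\le D_\circ(z)\le D(z,\bar z). \tag{15}
$$

If $z\in\mathcal S$, monotonicity gives $D(z,z^*)\le0$. Thus $D(z,z^*)=D_\circ(z)=0$. The vanishing of $D(z,z^*)$ puts $z$ in $\mathcal M$, and Lemma 5 puts it in $z^\circ+\mathcal K_0\times\mathcal K_0$.

Conversely, a point of the intersection lies in $\mathcal A$ and satisfies

$$
0=\langle x-x^*,s-s^*\rangle=\langle x,s\rangle-\langle w,e\rangle=\langle x_0,s_0\rangle .
$$

So $x\circ s=w$. Finally, $p(w)=0$ gives $l_i\le1$ for all $i$, and then $\mathcal K_0$ is a product of half-lines. □

For $z\in\Gamma$, put

$$
\epsilon=\operatorname{dist}(z,\mathcal A),\qquad d=\operatorname{dist}(z,\mathcal S),\qquad\delta=\sqrt{\epsilon d}.
$$

Note that $\epsilon\le\delta\le d$. Estimating through the product $\epsilon d$ follows the approach of Luo and Tseng [21]. Call block $i$ *regular* if $l_i=0$ or $l_i=k_i$.

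**Lemma 6.** *On bounded subsets of $\Gamma$, the following estimates hold.*

*(i) $D(z,z')=O(\epsilon(z)+\epsilon(z'))$.*

*(ii) $\operatorname{dist}(z,\mathcal M)=O(\delta)$.*

*(iii) Block $i$ of $z-z^\circ-(x_0,s_0)$ is $O(\delta)$ if that block is regular, and $O(\delta^{1/2})$ otherwise.*

*Proof.* For (i), apply monotonicity to the projections of $z$ and $z'$ onto $\mathcal A$.

Next, let $\bar z$ and $\tilde z$ be the projections of $z$ onto $\mathcal S$ and $\mathcal A$. Then

$$
\langle\tilde x-\bar x,\tilde s-\bar s\rangle+D(z,\bar z)=O(\epsilon d),
$$

and both terms on the left are nonnegative. By (14) and $\bar z\in z^*+\mathcal N$, the distance from $z$ to $z^*+\mathcal N$ is $O(\delta)$. The remaining linear equation of $\mathcal M$ has residual $D(z,z^*)=O(\epsilon)$. This proves (ii).

By (15), $D_\circ(z)=O(\delta^2)$, and the same bound holds in each block. Apply Lemma 5 blockwise. If $l_i=0$, the middle Peirce space of the block is zero. If $l_i=k_i$, then $c^i$ is the support of $w^i$. This proves (iii). □

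These estimates suffice when $p(w)=0$. For other weights, applying Lemma 1 directly to $\mathcal K_0\times\mathcal K_0$ would count every rank twice. The next lemma removes this loss. It is not needed in Section 5.

**Lemma 7.** *Let $x(t),s(t)$ be bounded semialgebraic curves in a symmetric cone of rank $l\ge1$. Suppose that, for some $\varrho>0$,*

$$
\langle x(t'),s(t)\rangle=O(t^\varrho)\qquad\text{uniformly for }0<t'\le t,\text{ as }t\downarrow0 .
$$

*Let $0<\sigma\le2/3$, with $\sigma\le4/7$ if $l\ge3$. Then there are $j\in\{0,1,2\}$ and nonzero idempotents $f,g$ such that*

$$
(\operatorname{rk}f-1)+(\operatorname{rk}g-1)=l-1-j,
$$

$$
\operatorname{dist}(x(t),\mathcal K(f))+\operatorname{dist}(s(t),\mathcal K(g))=O\big(t^{\varrho\sigma/2^j}\big).
$$

*Proof.* After replacing $t$ by a power of $t$, we have a convergent expansion $\sqrt{x(t)}=\sum_k u_kt^k$. The function $u\mapsto\langle u^2,s(t)\rangle^{1/2}$ is a seminorm bounded by $\kappa\|u\|$. Fix an integer $M\ge\varrho/2$. By hypothesis, $\sum_{k<M}u_kt^k\chi^k$ has seminorm $O(t^{\varrho/2})$ for $0<\chi\le1$. Interpolation at $M$ fixed values of $\chi$ gives

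$$
\langle u_k^2,s(t)\rangle=O(t^{\varrho-2k}),\qquad k<M. \tag{16}
$$

The supports $f_k$ of $u_0^2+\cdots+u_k^2$ increase with $k$. Choose a Jordan frame $e_1,\dots,e_l$ in which each $f_k$ is an initial sum. Let $k(i)$ be the least $k$ with $e_i\preceq f_k$, or $\infty$ if there is none. Put $\alpha_i=\min\{1,2k(i)/\varrho\}$. Then $0\le\alpha_1\le\cdots\le\alpha_l\le1$, and

$$
\langle x(t),e_i\rangle=O(t^{\varrho\alpha_i}),\qquad\langle s(t),e_i\rangle=O(t^{\varrho(1-\alpha_i)}).
$$

The first estimate holds because $e_i\circ u_k=0$ for $k<k(i)$. The second is trivial if $\alpha_i=1$. Otherwise it follows from (16) and $e_i\preceq\kappa\sum_{k\le k(i)}u_k^2$.

Take $f=e_1+\cdots+e_a$, $g=e_b+\cdots+e_l$, and $j=b-a$. The rank identity holds. By (5), the distance estimate follows from the two conditions

$$
\begin{aligned}
&a=l\quad\text{or}\quad\alpha_1+\alpha_{a+1}\ge2^{1-j}\sigma,\\
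&b=1\quad\text{or}\quad\alpha_{b-1}+\alpha_l\le2-2^{1-j}\sigma .
\end{aligned} \tag{17}
$$

*Case 1: $l\le2$.* For $l=1$, take $(a,b)=(1,1)$. For $l=2$, take $(1,1)$ if $\alpha_1+\alpha_2\ge4/3$, take $(2,2)$ if $\alpha_1+\alpha_2\le2/3$, and take $(1,2)$ otherwise.

*Case 2: $l\ge3$ and $\alpha_i\in[2/7,5/7]$ for some $1<i<l$.* Take $(a,b)=(i-1,i+1)$.

*Case 3: $l\ge3$ and there is no such $i$.* Choose $a\in\{1,\dots,l-1\}$ so that $\alpha_i<2/7$ for $1<i\le a$ and $\alpha_i>5/7$ for $a<i<l$. Try $b=a+1$. If the first condition in (17) fails, then $a=l-1$ and $\alpha_l<4/7$. In that case $\alpha_{l-1}+\alpha_l<6/7$, and $(l,l)$ works. If the second fails, then $a=1$ and $\alpha_1>3/7$. In that case $\alpha_1+\alpha_2>8/7$, and $(1,1)$ works. □

**Theorem 2.** *Let $w\in\mathcal K$, $p=p(w)$, $N=2^{p+1}-1$, and $\tau\in[0,4)$.*

*(i) For every solvable monotone problem (1) and every bounded set of points $(x,s,y)$, there is a constant $\kappa$ such that, on this set, the distance to the solution set of (1) is at most*

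$$
\kappa\,\|\Phi(x,s,y)\|^{1/N}.
$$

*(ii) There is a solvable monotone problem with weight $w$ for which (i) fails with every exponent larger than $1/N$.*

*Proof.* (i) By Lemma 2, the point $\pi(x-s)\in\Gamma$ is within $O(\|\Phi\|)$ of both $z$ and $\mathcal A$. Also, $\|y-\bar y\|=O(\|F\|+\|z-\bar z\|)$ for every solution $(\bar z,\bar y)$. It therefore suffices to prove that $d^N=O(\epsilon)$ on bounded subsets of $\Gamma$.

*Case 1: $p=0$.* Every block is regular, and $\mathcal K_0$ is polyhedral. Theorem 1, Lemma 6, and Hoffman's bound give $d=O(\sqrt{\epsilon d})$. Hence $d=O(\epsilon)$.

*Case 2: $p\ge1$.* Suppose that the claim fails in some ball. Apply curve selection to the set of pairs $(z,\chi)$ with $z\in\Gamma$ in that ball, $\chi>0$, and $\epsilon<\chi d^N$. We obtain a bounded semialgebraic curve $z(t)\in\Gamma$ along which

$$
d>0,\qquad\epsilon/d^N\to0. \tag{18}
$$

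Along it, $\epsilon\asymp t^\varrho$ and $\delta\asymp t^{\varrho'}$ for some $\varrho,\varrho'>0$. Put $\sigma=2^p/N=\frac12(1+1/N)$. By (18), $t^{\varrho\sigma}=O(\delta)$. Moreover, $\sigma\le2/3$, and $\sigma\le4/7$ if some $k_i\ge3$.

Let $z=z(t)$ and $z'=z(t')$, where $0<t'\le t$. In each block,

$$
\langle x-\xi,s'-\eta\rangle+\langle x'-\xi,s-\eta\rangle=D(z,z')-D_\circ(z)-D_\circ(z')\le\kappa t^\varrho .
$$

Expand the left side into Peirce components and use Lemma 6(iii). It follows that $\langle x_0(t'),s_0(t)\rangle$ is $O(t^\varrho)$ in a regular block and $O(t^{\varrho'})$ in any other block.

We now apply Lemma 7 to $(x_0,s_0)$ in each block with $l_i\ge1$. In a regular block, use $\varrho$ and $\sigma$, and set $j_i=j$. In any other block we have $l_i\le k_i-1$; there we use $\varrho'$ and $1/2$, and set $j_i=j+1$. In both cases, block $i$ of $z(t)-z^\circ$ is within $O(\delta^{2^{-j_i}})$ of a face $\mathcal K(f^i)\times\mathcal K(g^i)$, where

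$$
(\operatorname{rk}f^i-1)+(\operatorname{rk}g^i-1)\le k_i-1-j_i .
$$

In the blocks with $l_i=0$, we have $z(t)-z^\circ=O(\delta)$.

Let $\mathcal F\subset\mathcal K_0\times\mathcal K_0$ be the product of these faces, and let $\bar j=\sum_i j_i$. Then $z(t)$ is within $O(\delta^{2^{-\bar j}})$ of both $z^\circ+\mathcal F$ and $\mathcal M$. The intersection of these sets contains $\lim_{t\downarrow0} z(t)$, and it lies in $\mathcal S$ by Theorem 1. Lemma 1, with $k=p-\bar j$, gives $d=O(\delta^{2^{-p}})$. That is, $d^{N+1}=O(\epsilon d)$, contrary to (18).

(ii) If $p=0$, the claim follows from (12), since $\|\Phi\|$ is at most a constant times the distance to the solution set. For $p\ge1$, we adapt Sturm's example [13].

Take $c$ to be the support of $w$. In each block with $k_i\ge2$, split $e^i-c^i$ into orthogonal primitive idempotents, and pair the first with each of the others. This gives $p$ pairs $(f_\nu,g_\nu)$. As the blocks are simple, the joint Peirce space of each pair contains an element $u_\nu$ with $u_\nu^2=f_\nu+g_\nu$ [17, Chapter IV]. For real $\chi$, the element $f_\nu+\chi u_\nu+\chi^2g_\nu$ is $1+\chi^2$ times an idempotent, so it lies in $\mathcal K_0$.

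Write $x[u]=\langle x,u\rangle/\|u\|^2$, take $m=0$, and set

$$
H(x)=x[g_p]^2+\sum_{\nu<p}\big(x[g_\nu]-x[u_{\nu+1}]\big)^2,\qquad F=s-\sqrt w-\nabla H(x).
$$

This problem is monotone and has the solution $z^\circ=(\sqrt w,\sqrt w)$. Every solution satisfies $2H(x)=-D(z,z^\circ)\le0$. By (5), $x[g_\nu]=0$ implies $x[u_\nu]=0$. Descending induction therefore shows that $x[u_1]=0$ at every solution.

For $0<t\le1$, the point

$$
a=\sum_{\nu=1}^p\big(f_\nu+t^{2^{\nu-1}}u_\nu+t^{2^\nu}g_\nu\big)\in\mathcal K_0
$$

satisfies $H(a)=t^{N+1}$ and $a[u_1]=t$. Let $b$ minimize $H(b)+\kappa t^{N-1}\|b-a\|^2$ over $\mathcal K_0$. Then $\|b-a\|\le t/\sqrt\kappa$, so $b[u_1]\ge t/2$ for a large fixed $\kappa$. By optimality,

$$
b':=\nabla H(b)+2\kappa t^{N-1}(b-a)
$$

lies in $\mathcal K_0$ and is orthogonal to $b$. The points $z^\circ+(b,b')$ are thus bounded and lie in $\Gamma$. They satisfy $\|\Phi\|=O(t^N)$ and $d\ge\lambda t$. □

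**Corollary 1.** *Consider a solvable monotone linear WSOCCP whose weight is nonzero on every cone of dimension at least three. Its solution set is a polyhedron, and $\|\Phi\|$ is a Lipschitzian error bound on bounded sets. The zeros of $\Phi_\mu$ in any fixed bounded set are within $O(\mu)$ of the solution set.*

*Proof.* An SOC of dimension at least three is one block of rank two. An SOC of smaller dimension is a product of half-lines. Hence $p(w)=0$, and Theorems 1 and 2 apply. At a zero of $\Phi_\mu$, Lemma 2 gives $\|\Phi\|\le\mu\|e\|$. □

## 5. Quadratic Convergence

In this section, lengths, distances, and projections within $\mathcal A$ refer to the norm $\|(a,b)\|_{\mathcal L}=\|a+b\|$ on $\mathcal L$.

For $z\in\mathcal A$, let $G(z)$ be the point of $\mathcal A$ whose two components add up to $x+s-\frac12\psi(z)$. This is a Douglas–Rachford step [22], and it requires one linear system with a fixed matrix. By (6) and Lemma 3, $G$ is the average of the identity and a nonexpansive map. Therefore

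$$
\|G(z)-\bar z\|_{\mathcal L}^2\le\|z-\bar z\|_{\mathcal L}^2-\tfrac14\|\psi(z)\|^2\qquad\text{for }\bar z\in\mathcal S. \tag{19}
$$

For $\mu>0$, define

$$
\ell_{z,\mu}(h)=\varphi_\mu(z)+\mu^2\omega_\mu(z)^{-1}+\varphi_\mu'(z)h .
$$

This is the linearization of $\varphi_\mu(z)$ in $(z,\mu)$, evaluated at $(z+h,0)$. Treating $\mu$ as a variable follows [23]. The damping below follows [24], and the threshold follows the identification idea of [25, 26].

**Algorithm 1.** Choose any $z^{(1)}\in\mathcal A$. For $k=1,2,\dots$, do the following.

*Step 1.* Stop if $\varphi(z^{(k)})=0$. Otherwise, let $\nu_k$ be the largest eigenvalue of $\omega_0(z^{(k)})$ in $[0,1/k]$, or $0$ if there is none. Set $\mu_k=\|\varphi(z^{(k)})\|+\nu_k$.

*Step 2.* Let $h^{(k)}$ minimize $\|\ell_{z^{(k)},\mu_k}(h)\|^2+\mu_k^2\|h\|_{\mathcal L}^2$ over $h\in\mathcal L$.

*Step 3.* If $\|h^{(k)}\|_{\mathcal L}\le k^{-3}$, accept the step and set $\tilde z^{(k)}=z^{(k)}+h^{(k)}$. Otherwise set $\tilde z^{(k)}=z^{(k)}$.

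*Step 4.* Set $z^{(k+1)}=G(\tilde z^{(k)})$.

The iterates need not lie in $\mathcal K\times\mathcal K$. The parameter rule differs from rules based on Jacobian consistency, which bound $\mu$ from above [6]. Here $\mu$ is kept at least as large as the vanishing eigenvalues of $\omega_0$.

For the local analysis, let $p(w)=0$ and $z^*\in\mathcal S$. Then $e-c=\sum_{i\in I}c_i$, where $I=\{i:l_i=1\}$ and $c_i$ is primitive in block $i$. The $c_i$ span $V_0$. Put

$$
J=\{i\in I:\langle x^*+s^*,c_i\rangle=0\},
$$

$$
T_0=\operatorname{span}\{c_i:\langle x^*,c_i\rangle>0\}\times\operatorname{span}\{c_i:\langle s^*,c_i\rangle>0\},\qquad T=T_0\cap\mathcal L .
$$

All points $\bar z\in z^*+T$ near $z^*$ are solutions, and

$$
c_i\circ\bar x=c_i\circ\bar s=c_i\circ w=0\qquad\text{for }i\in J. \tag{20}
$$

The next two lemmas concern sequences, written without indices, such that

$$
z\to z^*,\qquad 0<\mu\to0,\qquad\bar z\in z^*+T,\qquad z-\bar z=O(\mu). \tag{21}
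$$

We write $\omega=\omega_\mu(z)$ and $\bar\omega=\bar x+\bar s=\omega_0(\bar z)$. By (12), $\omega-\bar\omega=O(\mu)$ and $\varphi_\mu(z)=O(\mu)$.

**Lemma 8.** *If $p(w)=0$ and (21) holds, then $\ell_{z,\mu}(\bar z-z)=O(\mu^2)$.*

*Proof.* Let $h=\bar z-z$. Since $v$ is quadratic,

$$
2\omega\circ(\omega_\mu'(z)h)=v(\bar z)-v(z)-v(h)=\bar\omega^2-\omega^2+\mu^2e-v(h).
$$

Also, $\ell_{z,\mu}(h)=\bar\omega-\omega+\mu^2\omega^{-1}-\omega_\mu'(z)h$. Consequently,

$$
E:=2\omega\circ\ell_{z,\mu}(h)=v(h)+\mu^2e-(\omega-\bar\omega)^2=O(\mu^2).
$$

For $i\in J$, (20) gives

$$
\langle E,c_i\rangle=\langle v(z)+\mu^2e-\omega^2,c_i\rangle=-\theta\langle w,c_i\rangle=0 .
$$

The elements $c_i$, $i\in J$, span the kernel of $L(x^*+s^*)$. The self-adjoint operator $L(\bar\omega)$ vanishes on this kernel and tends to $L(x^*+s^*)$. Hence $E=\bar\omega\circ E'$ with $E'=O(\mu^2)$. Since $\omega\succeq\mu e$, we conclude that

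$$
2\ell_{z,\mu}(h)=E'+L(\omega)^{-1}\big((\bar\omega-\omega)\circ E'\big)=O(\mu^2).\qquad\square
$$

**Lemma 9.** *If $p(w)=0$ and (21) holds, then there is $\lambda>0$ such that eventually $\|\varphi_\mu'(z)h\|\ge\lambda\|h\|_{\mathcal L}$ for all $h\in\mathcal L$ orthogonal to $T$.*

*Proof.* Suppose not. Along a subsequence, there are unit vectors in $\mathcal L$, orthogonal to $T$, whose images under $\varphi'_\mu(z)$ tend to zero. We may assume that they converge to some $h=(a,b)$. With $\hat z=(\hat x,\hat s)$ as in Lemma 2, we may also assume that $(\hat z-\bar z)/\mu\to h'=(a',b')$.

Pass to the limit in (8). Also subtract $\bar x\circ\bar s=w$ from (7), divide by $\mu$, and pass to the limit. We obtain

$$
s^*\circ a+x^*\circ b=0,\qquad s^*\circ a'+x^*\circ b'=0. \tag{22}
$$

These equations hold separately in each block and each Peirce space.

We claim that every nonzero solution $(a'',b'')$ of this linear equation in $V_1\times V_1$ or in $V_{1/2}\times V_{1/2}$ has $\langle a'',b''\rangle<0$. Indeed, $L(x^*)$ is invertible on $V_1$ and on $V_{1/2}$. So $a''=x^*\circ u$ for some $u\ne0$ in the same space, and (4) applies. Both terms on its right side are nonnegative. If $u\in V_1$, the first is positive because $x^*,s^*\succeq\lambda c$. If $u\in V_{1/2}$, then $u$ lies in the blocks $i\in I$, where $w^i$ has support $c^i$. In that case the second term is positive.

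Now work in one block $i\in I$, and identify $\mathbb Rc_i$ isometrically with $\mathbb R$. By the claim, the bilinear form

$$
\beta(h,h')=-\tfrac14\big(\langle a_{1/2},b'_{1/2}\rangle+\langle a'_{1/2},b_{1/2}\rangle\big)
$$

is positive semidefinite on the solutions of the equation in (22). We show that

$$
a_0b_0\le\beta(h,h). \tag{23}
$$

*Case 1: $i\notin J$.* By (22), $b_0=0$ if $\langle x^*,c_i\rangle>0$, and $a_0=0$ if $\langle s^*,c_i\rangle>0$. So (23) holds.

*Case 2: $i\in J$.* Take the inner product of (8) with $c_i/\mu$ and of (7) with $c_i/\mu^2$. Using (20) and $\omega\circ c_i=O(\mu)$, we obtain in the limit

$$
a_0b_0'+a_0'b_0=2\beta(h,h'),\qquad a_0'b_0'>\beta(h',h')\ge0. \tag{24}
$$

The Cauchy–Schwarz inequality now gives

$$
4a_0'b_0'\,a_0b_0\le(a_0b_0'+a_0'b_0)^2\le4\beta(h,h)\,a_0'b_0',
$$

which proves (23).

Sum over all blocks and use monotonicity:

$$
0\le\langle a,b\rangle\le\langle a_1,b_1\rangle+\tfrac12\langle a_{1/2},b_{1/2}\rangle .
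$$

By the claim, $h\in V_0\times V_0$. Then (23) and $\langle a,b\rangle\ge0$ give $a_0b_0=0$ in every block. For $i\in J$, (24) further gives $a_0=b_0=0$. Together with Case 1, this shows that $h\in T$. But $h$ is a unit vector orthogonal to $T$, a contradiction. □

**Theorem 3.** *Let (1) be monotone and solvable, and let $\tau\in[0,4)$. From any $z^{(1)}\in\mathcal A$, Algorithm 1 either stops at a point of $\mathcal S$ or generates a sequence converging to some $z^*\in\mathcal S$. In the latter case, if $p(w)=0$, then*

$$
\|z^{(k+1)}-z^*\|=O\big(\|z^{(k)}-z^*\|^2\big).
$$

*In particular, this rate holds for the function of [6] on every WSOCCP covered by Corollary 1.*

*Proof.* If the algorithm stops, then $z^{(k)}\in\mathcal S$ by Lemma 2. Suppose that it does not stop.

*Convergence.* For $\bar z\in\mathcal S$, (19) gives

$$
\|z^{(k+1)}-\bar z\|_{\mathcal L}\le\|\tilde z^{(k)}-\bar z\|_{\mathcal L}\le\|z^{(k)}-\bar z\|_{\mathcal L}+k^{-3}.
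$$

So these distances converge to a common limit, and (19) shows that $\psi(\tilde z^{(k)})\to0$. The sequence is bounded, and any cluster point $z^*$ belongs to $\mathcal S$. Taking $\bar z=z^*$ proves that $z^{(k)}\to z^*$.

*A preliminary rate.* Assume now that $p(w)=0$, and let $d_k=\operatorname{dist}(z^{(k)},\mathcal S)$. By Theorem 2, Lemma 2, and (19), there is $\vartheta<1$ such that

$$
d_{k+1}\le\vartheta\operatorname{dist}(\tilde z^{(k)},\mathcal S),\qquad
\|z^{(k+1)}-\tilde z^{(k)}\|_{\mathcal L}\le\operatorname{dist}(\tilde z^{(k)},\mathcal S). \tag{25}
$$

Thus $d_{k+1}\le\vartheta(d_k+k^{-3})$. It follows that $d_k$ and the step lengths are $O(k^{-3})$. Hence $z^{(k)}-z^*=O(k^{-2})$.

*Size of the parameter.* Define $J$, $T_0$, and $T$ at this limit $z^*$, and put $\Delta_k=\operatorname{dist}(z^{(k)},z^*+T)$. We show that

$$
\mu_k\asymp\Delta_k. \tag{26}
$$

The element $x^*+s^*$ has exactly $|J|$ zero eigenvalues. By (12) and the preliminary rate, the eigenvalues of $\omega_0(z^{(k)})$ in $[0,1/k]$ are eventually its $|J|$ smallest ones. Apply (12) and (20) at the projection of $z^{(k)}$ onto $z^*+T$. This gives $\mu_k=O(\Delta_k)$.

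Conversely, Theorem 2 gives solutions $\check z\to z^*$ with $z^{(k)}-\check z=O(\mu_k)$. By Theorem 1, $\check z\in z^\circ+\mathcal K_0\times\mathcal K_0$. The $|J|$ smallest eigenvalues of $\check x+\check s$ are therefore eventually its coefficients at $c_i$, $i\in J$. By (12), they are $O(\mu_k)$. For $i\in I\setminus J$, complementarity keeps the zero coefficient of $z^*$ equal to zero at $\check z$. So $\check z-z^*\in\mathcal L$ is within $O(\mu_k)$ of the subspace $T_0$, and hence within $O(\mu_k)$ of $T_0\cap\mathcal L$. This proves (26).

*The trial step.* Write $\ell=\ell_{z^{(k)},\mu_k}$. In Step 2, compare $h^{(k)}$ with the step from $z^{(k)}$ to its projection onto $z^*+T$. Lemma 8 and (26) give

$$
h^{(k)}=O(\mu_k),\qquad\ell(h^{(k)})=O(\mu_k^2).
$$

Let $\bar z^+$ be the projection of $z^{(k)}+h^{(k)}$ onto $z^*+T$. It is within $O(\mu_k)$ of $z^{(k)}$, so Lemma 8 also gives

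$$
\varphi'_{\mu_k}(z^{(k)})\big(z^{(k)}+h^{(k)}-\bar z^+\big)=\ell(h^{(k)})-\ell(\bar z^+-z^{(k)})=O(\mu_k^2).
$$

By Lemma 9 and (26), $z^{(k)}+h^{(k)}-\bar z^+=O(\Delta_k^2)$. For large $k$, the point $\bar z^+$ is a solution. Hence (19) shows that

$$
\Delta_{k+1}=O(\Delta_k^2)\qquad\text{whenever }h^{(k)}\text{ is accepted}. \tag{27}
$$

*Acceptance.* Suppose that only finitely many steps were accepted. By (25), $z^{(k)}-z^*$ would decay geometrically, and so would $h^{(k)}=O(\Delta_k)$. Step 3 would then accept again, a contradiction. If a step with sufficiently large $k$ is accepted, (27) gives $\Delta_{k+1}=O(k^{-4})$. Then $h^{(k+1)}=O(k^{-4})$, and the next step is accepted too. Thus (27) holds for all large $k$.

Finally, $z^{(k+1)}-z^{(k)}=O(\Delta_k)$ by (25). Summing the remaining steps gives

$$
\|z^{(k+1)}-z^*\|=O(\Delta_{k+1})=O(\Delta_k^2)=O\big(\|z^{(k)}-z^*\|^2\big).\qquad\square
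$$

## 6. Conclusions

For solvable monotone linear weighted complementarity problems, the blockwise coranks of the weight determine the worst-case error bound exponent on bounded sets. When no corank exceeds one, the solution set is polyhedral and the bound is Lipschitzian, even though the cone may be curved. In that case, Algorithm 1 attains the rapid convergence sought in [6] with no further hypothesis. For the WSOCCP, this covers every weight that is nonzero on each nonpolyhedral cone. The constants in these results are not explicit, and no quadratic rate is claimed for nonlinear $F$ or for $p(w)\ge1$.
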